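# An Exact Approximation Threshold for Minimizing Cases Through Travel Management at Low Prevalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talaei et al. choose the travel rates of a network epidemic model by minimizing a dominant eigenvalue under an $\ell_1$ budget, and they evaluate the outcome by its cumulative cases. We determine how much better one can do on that count, in the low-prevalence limit and when the budget can bring the reproduction number below one. Suppose the initial ratio of infected to susceptible individuals varies across nodes by a factor of at most $K$. Then one semidefinite program minimizes the count within the factor $(1+\sqrt K)^2/(4\sqrt K)$, and for every $K>1$ any smaller constant factor is NP-hard. On networks whose nodes have equal populations, susceptible fractions and total travel rates, every eigenvalue-optimal policy gives the same count as a uniform restriction. We find the sharp factor by which this count can be lowered. Unless P = NP, no polynomial-time algorithm can guarantee any fixed percentage of improvement, even on networks that admit the full factor. This holds for uncontrolled reproduction numbers between one and two and controlled ones sufficiently close to one. The hardness gap persists in the nonlinear model at a small fixed prevalence.

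**Index Terms:** epidemics, compartmental models, travel restrictions, semidefinite programming, hardness of approximation.

## I. Introduction

A travel restriction is often designed to make infections decay quickly, but it is judged by how many people become infected. Talaei, Rikos, Olshevsky, White and Paschalidis [1] treat every origin–destination rate in the mobility model of [2], [3] as a decision variable. They minimize the dominant eigenvalue of the infection dynamics under a budget on the total change in travel, and they report the resulting cumulative cases. The eigenvalue ignores where the infected individuals initially are. We ask how many further cases the same budget could prevent, and whether an efficient algorithm can prevent them.

Earlier work falls into two groups. *Spectral methods* give tractable programs for traffic control [4], location-level lockdowns [3] and resource allocation [5], and a recent sequel to [1] uses a spectral constraint within model predictive control [6]. The effect of such methods on total infections is assessed by simulation in [1], [3], while [7] gives empirical evidence that the spectral radius can predict this total poorly. *Direct minimization of infections* has been studied for the deletion of edges or nodes. NP-hardness and bicriteria approximations are known for certain transmission [8], and bicriteria approximations for random transmission [9]. Yi et al. [10] prove NP-hardness in a regime with reproduction number above one, and they greedily optimize a linearized upper bound in the stable regime; see also [11]. These results do not cover the problem of [1], where the rates are continuous and the infection flow is neither linear nor monotone in them. We know of no earlier approximation guarantee or hardness result for cumulative cases in that problem.

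**Main Contributions.** We keep the model and the budget of [1]. We assume that every node starts with some infection and that the budget can bring the reproduction number below one. Unless stated otherwise, cases are counted in the low-prevalence limit.

- *A Guarantee on Every Network:* One semidefinite program minimizes cumulative cases within the factor
$$\Gamma(K)=\frac{(1+\sqrt K)^2}{4\sqrt K},$$
where $K$ measures how uneven the initial prevalence is. Eigenvalue minimization has no such guarantee, even for $K=1$ (see Section IV).
- *A Sharp Lower Bound on Cases:* On homogeneous networks, whose nodes have equal populations, susceptible fractions and total travel rates, uniform restriction solves the problem of [1]. Its count can be improved by at most an explicit factor $H\le\Gamma(K)$, and we characterize the policies that attain this factor (see Section V-A).
- *Hardness of Any Improvement:* It is NP-hard to distinguish homogeneous networks that admit the full factor $H$ from those that admit almost no improvement. Here the uncontrolled reproduction number is any rational in $(1,2)$, and the controlled one is a constant sufficiently close to one. Hence $\Gamma(K)$ is the exact approximation threshold. The gap survives a small budget overrun and holds in the nonlinear model at small fixed prevalence (see Section V-B).

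We use several known tools. Symmetrization of the infection flow matrix and semidefinite programming were applied to this model in [3]. The Schur complement formulation is standard [13], and $\Gamma(K)$ is the Kantorovich constant [14] for the ratio $\sqrt K$. The idea of proving that a trivial algorithm cannot be beaten, and the hard problem we start from, come from Håstad [12].

**Paper Organization.** Sec. II collects the model and the background, and Sec. III states the two optimization problems. Sec. IV gives the approximation algorithm and Sec. V the lower bounds. Sec. VI works through an example and Sec. VII concludes. The longer proofs are in the appendices.

## II. Notation and Preliminaries

Inequalities between vectors or matrices are entrywise, while $\preceq$ is the semidefinite order. We write $\mathbf 1$ for the all-ones vector, $\circ$ for the entrywise product, $\rho$ for the spectral radius, $D^+$ for the Moore–Penrose inverse, and $[a]_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, and $\|T\|_1$ is the sum of the absolute values of the entries of $T$.

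### A. Network Spread Model

There are $n$ nodes with populations $N=(N_1,\dots,N_n)>0$. Residents of node $i$ travel to location $l\in\{1,\dots,n\}$ at rate $\tau_{il}\ge0$. Put $T=[\tau_{il}]$, $d_l=\sum_iN_i\tau_{il}$ and $D=\operatorname{diag}(d)$. The infection flow matrix of [1] is
$$A(T)=TD^+T^{\top}\operatorname{diag}(N).$$
An unvisited location contributes zero, which extends the formula in [1] continuously. The susceptible, asymptomatic and symptomatic fractions obey
$$
\begin{aligned}
\dot s&=-s\circ A(\beta^{\rm a}x^{\rm a}+\beta^{\rm s}x^{\rm s}),\\
\dot x^{\rm a}&=s\circ A(\beta^{\rm a}x^{\rm a}+\beta^{\rm s}x^{\rm s})-(\epsilon+r^{\rm a})x^{\rm a},\\
\dot x^{\rm s}&=\epsilon x^{\rm a}-r^{\rm s}x^{\rm s},
\end{aligned}\tag{1}
$$
and the remaining population is recovered. The five disease rates are positive. From now on, $s$ without an argument means $s(0)$, and we assume $s>0$. Define
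$$\kappa=\frac{\beta^{\rm a}r^{\rm s}+\beta^{\rm s}\epsilon}{r^{\rm s}(\epsilon+r^{\rm a})},\qquad x=x^{\rm a}(0)+\frac{\beta^{\rm s}}{\kappa r^{\rm s}}\,x^{\rm s}(0).$$
Thus $x$ is the initial prevalence, with each case weighted by its remaining infectivity. We assume $x>0$. The reproduction number is $R(T)=\rho(\kappa\operatorname{diag}(s)A(T))$.

**Definition 1** (Contrast). With $k_i=x_i/s_i$, the *contrast* of the initial state is $K=\max_ik_i/\min_ik_i$.

### B. Cumulative Cases

Let $z=s-s(\infty)$. The exact cumulative count is
$$C^{\rm ex}(T)=N^{\top}(x+z),$$
which is the number of new infections plus the constant $N^\top x$. The *low-prevalence count* is
$$C(T)=N^{\top}\big(I-\kappa\operatorname{diag}(s)A(T)\big)^{-1}x$$
if $R(T)<1$, and $C(T)=\infty$ otherwise.

**Lemma 1.** *The vector $w=x+z$ satisfies*
$$\kappa\,(s-z)\circ Aw\;\le\; z\;\le\;\kappa\, s\circ Aw.\tag{2}$$
*Consequently $C^{\rm ex}(T)\le C(T)$. If $R(T)<1$, then $C^{\rm ex}(T)/C(T)\to1$ as the initial infections are scaled to zero with $s$ fixed.*

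*Proof.* See Appendix A. ∎

Set $u_i=\sqrt{N_is_i}$ and
$$B(T)=\kappa\operatorname{diag}(u)\,TD^+T^{\top}\operatorname{diag}(u).$$
Let $M(T)$ be the matrix of the last two equations of (1), with $s$ frozen at its initial value.

**Lemma 2.** *We have $R(T)=\lambda_{\max}(B(T))$, and the dominant eigenvalue of $M(T)$ is a strictly increasing function of $R(T)$. If $R(T)<1$, then $G=(I-B(T))^{-1}$ satisfies $G\ge0$ and $G\succeq I$, and*
$$C(T)=u^{\top}G(u\circ k)=\sum_{i,j}u_iu_jG_{ij}\,\frac{k_i+k_j}{2}.\tag{3}$$

*Proof.* The matrix $B$ is nonnegative and positive semidefinite. With $E=\operatorname{diag}(\sqrt{s_i/N_i})$ we have $\kappa\operatorname{diag}(s)A=EBE^{-1}$. This gives the formula for $R$ and (3), and the properties of $G$ follow from $G=\sum_{j\ge0}B^j$.

Diagonalizing $\operatorname{diag}(s)A$ splits $M$ into blocks
$$\begin{pmatrix}\beta^{\rm a}\mu-\epsilon-r^{\rm a}&\beta^{\rm s}\mu\\ \epsilon&-r^{\rm s}\end{pmatrix},$$
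one for each eigenvalue $\mu\ge0$. By the Perron–Frobenius theorem, the dominant eigenvalue of this block increases strictly with $\mu$ (cf. [3]). ∎

### C. Set Splitting

An instance of *set splitting* is a family $\mathcal F$ of $m$ four-element sets, with union $V$. A two-coloring of $V$ *splits* a set if the set contains both colors. We use the following theorem with $\xi=1/40$.

**Theorem 1** ([12]). *For every $\xi\in(0,1/8)$, it is NP-hard to distinguish instances in which some coloring splits every set from instances in which no coloring splits more than $(7/8+\xi)m$ sets.*

## III. Problem Formulation

Given nominal rates $T_0=[\tau^0_{il}]$ and a budget $b>0$, the admissible policies of [1] form the polytope
$$\Omega(b)=\{T\ge0:\ \|T-T_0\|_1\le b\}.$$
Rates may be raised as well as lowered. We compare two problems.

- **P1** (the travel problem of [1]). Minimize the dominant eigenvalue of $M(T)$ over $\Omega(b)$. By Lemma 2, this is the same as minimizing $R(T)$. Let $R^*$ be the least value of $R$.
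- **PC** (the case problem). Minimize $C(T)$ over $\Omega(b)$. Let $C^*$ be the least value.

**Assumption 1.** A number $\delta\in(0,1)$ is given with $R^*\le1-\delta$.

In statements about complexity, all data are rational.

## IV. Travel Rates with a Guarantee on Cumulative Cases

### A. Problem Structure

Solving P1 does not approximate PC in general.

**Proposition 1.** *There are two-node instances with $K=1$ on which the unique solution of P1 has a count exceeding $C^*$ by an arbitrarily large factor.*

*Proof.* Take $N=\mathbf 1$, $x=\eta s$ with $\eta>0$, $T_0=\operatorname{diag}(1/(\kappa s_i))$ and $b<1/\kappa$. For $y_i=s_i^{-1/2}$ and $T\in\Omega(b)$,
$$y^{\top}B(T)y=\kappa\|T\|_1\ge\|y\|^2-\kappa b.$$
Hence $R(T)\ge1-\kappa b/\|y\|^2$. Equality requires that $T\le T_0$ and that $y$ be an eigenvector. It therefore holds exactly for $T=(1-\kappa b/\|y\|^2)T_0$, whose count is $\eta(s_1+s_2)\|y\|^2/(\kappa b)$.

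The admissible policy $T_0-(b/2)I$ has count $4\eta/(\kappa b)$. The ratio of the two counts is $(s_1+s_2)^2/(4s_1s_2)$, which is unbounded. ∎

### B. Proposed Solution

The count (3) pairs two different vectors through $G$. We replace it by a quadratic form in one vector. Let $\bar k=\sqrt{\min_ik_i\,\max_ik_i}$ and
$$v_i=u_i\,\frac{\bar k+k_i}{2\sqrt{\bar k}}.$$
Since $D$ is linear in $T$, the following is a semidefinite program:
$$
\begin{aligned}
\max_{T\in\Omega(b),\ \nu\ge0}\quad&\nu\\
\text{s.t.}\quad&\begin{pmatrix}I-\nu vv^{\top}&\operatorname{diag}(u)T\\ T^{\top}\operatorname{diag}(u)&\kappa^{-1}D\end{pmatrix}\succeq0.
\end{aligned}\tag{4}
$$

**Theorem 2.** *Under Assumption 1, every solution $\hat T$ of (4) satisfies*
$$C(\hat T)\le\Gamma(K)\,C^*.$$
*For $\xi\in(0,1)$, a policy $T\in\Omega(b)$ with $C(T)\le(1-\xi)^{-2}\Gamma(K)C^*$ can be computed in time polynomial in the input size, $1/\xi$ and $\log(1/\delta)$.*

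*Proof.* See Appendix B. ∎

The factor does not depend on the network, the populations or the budget. Since $\Gamma(1)=1$, program (4) solves PC exactly when $K=1$.

## V. Limits on Improving the Eigenvalue Policy

### A. Homogeneous Networks

**Definition 2** (Homogeneous Instance). An instance is *homogeneous* if all nodes have the same population, the same susceptible fraction $\bar s$, and the same nominal total travel rate $\sum_l\tau^0_{il}$.

The routes and the initial prevalences remain arbitrary. Equal total travel rates are also used in the simulations of [1].

In this section we take $N_i=1$ and multiply $T$, $T_0$ and $b$ by $\kappa\bar s$. In these units,
$$B=TD^+T^{\top},\qquad B\mathbf 1=T\mathbf 1,\qquad C(T)=\mathbf 1^{\top}Gx.$$
Every row of $T_0$ sums to the uncontrolled reproduction number $R_0$, which we assume exceeds one. We write the budget as
$$b=n(R_0-1+\delta),\qquad 0<\delta<1.$$
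The *uniform restriction* is $T_{\rm u}=(1-\delta)T_0/R_0$. For any policy $T$, define
$$t_i=\sum_l\tau_{il},\qquad \pi_i=\sum_l[\tau_{il}-\tau^0_{il}]_+,\qquad e=\sum_i(1-t_i)=\mathbf 1^{\top}(I-B)\mathbf 1.$$
Here $\pi_i$ is the travel added at node $i$. These quantities satisfy
$$\|T-T_0\|_1=n(R_0-1)+e+2\sum_i\pi_i.\tag{5}$$
Finally, let
$$C_{\rm u}=\frac1\delta\sum_ix_i,\qquad H=\frac{n\sum_ix_i}{\big(\sum_i\sqrt{x_i}\big)^2}.$$

**Theorem 3.** *On a homogeneous instance, the following hold.*

*(a) We have $R^*=1-\delta$, the policy $T_{\rm u}$ solves P1, and every solution of P1 has count $C_{\rm u}$.*

*(b) Every $T\in\Omega(b)$ has $C(T)\ge C_{\rm u}/H$. Equality holds if and only if*

1. *$T\le T_0$;*
2. *$1-t_i=n\delta\sqrt{x_i}\big/\sum_j\sqrt{x_j}$ for all $i$;*
3. *no location is visited from two nodes with different values of $x$.*

*Proof.* By (5), every admissible policy has $e\le n\delta$, and $e=n\delta$ forces $T\le T_0$.

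(a) The Rayleigh quotient at $\mathbf 1$ gives $R(T)\ge1-e/n\ge1-\delta$, and $T_{\rm u}$ attains this value. Any policy attaining it has $B\mathbf 1=(1-\delta)\mathbf 1$. Then $G\mathbf 1=\mathbf 1/\delta$, so its count is $C_{\rm u}$.

(b) We may assume $R(T)<1$. Put $y_i=\sqrt{x_i}$. Since $G$ is symmetric and nonnegative,
$$C(T)=y^{\top}Gy+\frac12\sum_{i,j}G_{ij}(y_i-y_j)^2\ \ge\ y^{\top}Gy\ \ge\ \frac{(\mathbf 1^{\top}y)^2}{e}\ \ge\ \frac{(\mathbf 1^{\top}y)^2}{n\delta}=\frac{C_{\rm u}}H .$$
The second inequality is Cauchy–Schwarz.

The first inequality is tight exactly when $G$, equivalently $B$, has no nonzero entry between nodes of different prevalence. This is condition 3. The second is tight exactly when $(I-B)\mathbf 1$ is proportional to $y$, and the third exactly when $e=n\delta$. Together these two are equivalent to conditions 1 and 2. ∎

By the Kantorovich inequality, $H\le\Gamma(K)$. Direct substitution shows that
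$$H=\Gamma(K)\tag{6}$$
when a fraction $1/(1+\sqrt K)$ of the nodes have $K$ times the common prevalence of the others.

A policy that attains the bound separates the prevalence levels. It also gives each level a safety margin proportional to the square root of its prevalence.

### B. Hardness of Any Improvement

**Definition 3** (Profile). A *profile* consists of $L\ge2$ distinct positive rationals $g_j$ and positive rationals $p_j$, with $\sum_jp_j=\sum_jp_jg_j=1$. An instance *has this profile at scale $\eta>0$* if, for each $j$, a fraction $p_j$ of its nodes have $x_i=\eta g_j^2$. These nodes form *level* $j$.

For such an instance, $H=\sum_jp_jg_j^2>1$. The scale does not affect ratios of low-prevalence counts. The next theorem is our main result.

**Theorem 4.** *Fix a profile, a rational $R_0\in(1,2)$ and $\xi\in(0,1-1/H)$. For every sufficiently small rational $\delta>0$ there is $\zeta>0$ such that, among homogeneous instances with these parameters, it is NP-hard to distinguish the following cases:*

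- *(Yes) Some $T\in\Omega(b)$ with $T\le T_0$ has $C(T)=C_{\rm u}/H$.*
- *(No) Every $T\in\Omega((1+\zeta)b)$ has $C(T)\ge(1-\xi)\,C_{\rm u}$.*

*Neither $\delta$ nor $\zeta$ depends on $n$.*

*Proof.* See Appendix C. ∎

In the construction, the levels can be separated within the budget only by solving a set splitting instance. If no coloring splits nearly all sets, a constant share of travel keeps the levels in contact. Near the epidemic threshold this contact mixes them almost completely, and the benefit of unequal restrictions is lost.

The count of a given policy can be computed exactly. So, unless P = NP, no polynomial-time algorithm achieves a count below $(1-\xi)C_{\rm u}$ on all Yes instances, even with the enlarged budget.

**Corollary 1.** *For every $K>1$, it is NP-hard to approximate PC within any constant factor smaller than $\Gamma(K)$ on instances with contrast at most $K$ that satisfy Assumption 1. Thus the factor in Theorem 2 is optimal unless P = NP.*

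*Proof.* Choose a rational $\gamma\in(1,\sqrt K]$. By (6), there is a two-level profile with contrast $\gamma^2$ and $H=\Gamma(\gamma^2)$. Theorem 4 gives a gap of $(1-\xi)\Gamma(\gamma^2)$. Let $\gamma\to\sqrt K$ and $\xi\to0$. ∎

Since $\Gamma$ is unbounded, no constant factor is achievable without a bound on the contrast, unless P = NP.

**Remark 1.** Theorem 4 also holds with all nominal rates positive, and hence with strongly connected $A(T_0)$. In Appendix C, each row of $T_0$ has a route with a constant amount of travel that the Yes policy leaves unused. Spread a sufficiently small constant part of this amount over the whole row. The Yes policy stays admissible, and $T_0$ moves by at most $\zeta b/2$. The No case then holds with $\zeta/2$ in place of $\zeta$.

**Away from the Epidemic Threshold.** The sharp gap uses a small $\delta$. Exact optimization is hard for every $\delta$.

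**Proposition 2.** *For all rationals $R_0\in(1,2)$ and $\delta\in(0,1)$, and every $K>1$, problem PC is NP-hard on homogeneous instances with these values of $R_0$ and $\delta$ and contrast at most $K$.*

*Proof.* See Appendix C. ∎

**The Nonlinear Model.** The gap also holds for the exact count, at a prevalence that does not decrease with the size of the network.

**Theorem 5.** *Fix the parameters of Theorem 4 and $\bar s\in(0,1)$. There is $\eta_0>0$, independent of $n$, such that for every fixed rational scale $\eta\in(0,\eta_0]$, Theorem 4 holds with the following two cases:*

- *(Yes) Some $T\in\Omega(b)$ has $C^{\rm ex}(T)\le C_{\rm u}/H$.*
- *(No) Every $T\in\Omega((1+\zeta/2)b)$ has $C^{\rm ex}(T)\ge(1-\xi)C_{\rm u}$.*

*Proof.* See Appendix D. ∎

## VI. Numerical Illustration

The values in this section come from the closed forms above. The threshold grows slowly with the contrast:

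| $K$ | 1 | 4 | 9 | 36 | 100 |
|---|---|---|---|---|---|
| $\Gamma(K)$ | 1 | 1.125 | 1.333 | 2.042 | 3.025 |

**Model Parameters.** The values used in [1] are $r^{\rm a}=r^{\rm s}=0.2$, $\epsilon=0.32$ and $\beta^{\rm a}=0.6754\,\beta^{\rm s}$. With them, a 30-day halving time corresponds to $R\approx7/8$, so we take $\delta=1/8$.

**A Homogeneous 14 Node Network.** Let $R_0=3/2$, and suppose that at least two thirds of each node's travel stays at its own location. Let two nodes have prevalence $36\eta$ and twelve have prevalence $\eta$. Every solution of P1 then has count $672\eta$.

Now close all routes between different nodes. Set $t_i=9/16$ at the two high-prevalence nodes and $t_i=89/96$ at the others. This uses the same budget and has count $2304\eta/7\approx329\eta$, although its reproduction number is larger. By Theorem 3, the improvement factor $49/24$ is the best possible.

## VII. Conclusions

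For the travel model and budget of [1], the low-prevalence case count can be minimized within the factor $\Gamma(K)$, and every smaller constant factor is NP-hard. On homogeneous networks the eigenvalue policy can be improved by the factor $H$ and no more, but in the worst case no efficient algorithm realizes a fixed part of that improvement unless P = NP.

Our proof of the sharp gap needs a very small constant margin $\delta$. We have not determined the best factor for a prescribed margin, or for homogeneous networks with $R_0\ge2$. The guarantee of Theorem 2 compares low-prevalence counts, so it does not cover policies that rely on substantial depletion of susceptibles.

## Appendix A: Proof of Lemma 1

The nonnegative functions $s(t)+x^{\rm a}(t)$ and $s(t)+x^{\rm a}(t)+x^{\rm s}(t)$ have derivatives $-(\epsilon+r^{\rm a})x^{\rm a}$ and $-r^{\rm a}x^{\rm a}-r^{\rm s}x^{\rm s}$. Hence $x^{\rm a}$ and $x^{\rm s}$ are integrable. Their derivatives are bounded, so both tend to zero. Integrating (1) gives
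$$(\epsilon+r^{\rm a})\int_0^\infty x^{\rm a}=x^{\rm a}(0)+z,\qquad r^{\rm s}\int_0^\infty x^{\rm s}=x^{\rm s}(0)+\epsilon\int_0^\infty x^{\rm a}.$$
Therefore $\int_0^\infty(\beta^{\rm a}x^{\rm a}+\beta^{\rm s}x^{\rm s})=\kappa w$. Integrating the first equation of (1) and using $s-z\le s(t)\le s$ proves (2).

If $R(T)<1$, then (2) yields
$$\big(I-\kappa\operatorname{diag}(s-z)A\big)^{-1}x\ \le\ w\ \le\ \big(I-\kappa\operatorname{diag}(s)A\big)^{-1}x,$$
because both inverses are nonnegative. The upper bound gives $C^{\rm ex}\le C$ and shows that $z\to0$ with $x$. The lower bound then gives the limit. ∎

## Appendix B: Proof of Theorem 2

**Comparison of the Objectives.** Let $R(T)<1$. We claim that
$$C(T)\le v^{\top}Gv\le\Gamma(K)\,C(T).\tag{7}$$
All three terms scale linearly with $k$, so we may assume $\bar k=1$. Then $k_i\in[K^{-1/2},K^{1/2}]$.

With $\tilde v=u\circ(\mathbf 1-k)/2$, identity (3) gives $v^{\top}Gv-C(T)=\tilde v^{\top}G\tilde v\ge0$. This is the first inequality.

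For the second, by (3) and $G\ge0$ it suffices to show that $(1+k_i)(1+k_j)/4\le\Gamma(K)(k_i+k_j)/2$. This is equivalent to
$$1+k_ik_j\le\tfrac12\big(K^{1/2}+K^{-1/2}\big)(k_i+k_j).$$
Both sides are affine in each variable, so it is enough to check the corners. At $k_i=k_j=K^{\pm1/2}$ equality holds. At the other two corners the inequality reads $4\le(K^{1/2}+K^{-1/2})^2$, which is true.

**The Semidefinite Program.** If $d_l=0$, then column $l$ of $T$ vanishes. Taking a Schur complement therefore shows that the constraint in (4) is equivalent to
$$B(T)+\nu vv^{\top}\preceq I.$$
For $\nu>0$, testing this on a nonnegative Perron vector of $B(T)$ gives $R(T)<1$, since $v>0$. When $R(T)<1$, the constraint is equivalent to $\nu\,v^{\top}Gv\le1$. Thus (4) minimizes $v^{\top}Gv$ over the admissible policies with $R<1$, and (7) proves the first assertion. By $G\succeq I$ and Assumption 1, the optimal value $\nu^*$ lies in $[\delta/\|v\|^2,\,1/\|v\|^2]$.

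**Running Time.** Let $\Phi(T,\nu)=\lambda_{\max}(B(T)+\nu vv^{\top})$. For a unit vector $y$,
$$y^{\top}B(T)y=\kappa\sum_l\max_{a_l}\sum_i\tau_{il}\big(2a_lu_iy_i-N_ia_l^2\big),$$
and each maximum is attained with $|a_l|\le\max_iN_i^{-1/2}$. So $\Phi$ is a maximum of affine functions of $(T,\nu)$. It is jointly convex, and it is Lipschitz in $T$ for $\|\cdot\|_1$ with constant $3\kappa\max_iN_i/\min_iN_i$.

For fixed $\nu$, the ellipsoid method [15] therefore minimizes $\Phi$ over $\Omega(b)$ to additive error $\xi\delta/4$ in polynomial time. Small feasibility errors are removed by clipping at zero and shrinking toward $T_0$.

Do this for $\nu=(1-\xi)^j/\|v\|^2$, with $j=0,1,\dots$. Each time, evaluate $\Phi$ at the output to error $\xi\delta/4$, and stop once the estimate is at most $1-\xi\delta/2$. The final pair $(T,\nu)$ is feasible for (4).

Mix an optimal pair of (4) with the pair $(T^*,0)$, where $T^*$ solves P1, using weights $1-\xi$ and $\xi$. By convexity and monotonicity in $\nu$, we get $\min_T\Phi(T,\nu)\le1-\xi\delta$ whenever $\nu\le(1-\xi)\nu^*$. Hence the procedure stops after $O(1+\xi^{-1}\log(1/\delta))$ rounds, with $\nu\ge(1-\xi)^2\nu^*$. By (7), its output satisfies
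$$C(T)\le1/\nu\le(1-\xi)^{-2}\Gamma(K)C^*.\qquad∎$$

## Appendix C: Proofs of Theorem 4 and Proposition 2

We use the units of Section V. Dividing all rates and the budget by $\kappa\bar s$, and setting $x^{\rm a}(0)=x$ and $x^{\rm s}(0)=0$, gives an instance in the original units.

The following lemma quantifies how contact between two locations mixes them.

**Lemma 3.** *Let $R(T)<1$, and discard the unvisited locations. Put $W=T^{\top}T$ and $\Lambda=D-W$. Then $e>0$, $\Lambda\succ0$, $\Lambda^{-1}\ge0$ and*
$$G=I+T\Lambda^{-1}T^{\top}.\tag{8}$$
*Every location $o$ has $(\Lambda^{-1})_{oo}\ge1/e$. Moreover, if $o\ne o'$ and*
$$0<c\le W_{oo'}+\sum_{l\ne o,o'}\frac{W_{ol}W_{o'l}}{d_l},\tag{9}$$
*then*
$$(\Lambda^{-1})_{oo'}\ge\frac{1}{e\,(1+e/(4c))}.$$

*Proof.* Since $I-B\succ0$, we have $e>0$. The matrix $D^{-1/2}WD^{-1/2}$ has the same nonzero eigenvalues as $B$. Hence $\Lambda\succ0$ and
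$$\Lambda^{-1}=\sum_{j\ge0}(D^{-1}W)^jD^{-1}\ge D^{-1}.$$
The same expansion applies to every principal submatrix of $\Lambda$. Equation (8) is the Woodbury identity.

Next,
$$\mathbf 1^{\top}\Lambda\mathbf 1=\sum_it_i(1-t_i)\le\sum_i(1-t_i)=e.$$
Cauchy–Schwarz gives $1\le(\Lambda^{-1})_{oo}\,\mathbf 1^{\top}\Lambda\mathbf 1$, which proves the diagonal bound.

Let $\Sigma$ be the Schur complement of $\Lambda$ onto $\{o,o'\}$, and let $Z$ be the set of remaining locations. Its off-diagonal entry is $-c'$, where
$$c'=W_{oo'}+W_{oZ}(\Lambda_{ZZ})^{-1}W_{Zo'}\ge c.$$
Let $e'>0$ be the sum of the four entries of $\Sigma$. It is the minimum of $y^{\top}\Lambda y$ subject to $y_o=y_{o'}=1$, so $e'\le e$. The trace of $\Sigma$ is $e'+2c'$, and therefore
$$0<\det\Sigma\le(c'+e'/2)^2-c'^2=c'e'+e'^2/4.$$
The claim follows from $(\Lambda^{-1})_{oo'}=c'/\det\Sigma$. ∎

**Construction.** Let $\mathcal F$ be a set splitting instance. Let $\theta$ be the reciprocal of a positive integer, and suppose that
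$$3\theta\le\min\{R_0-1,\ 2-R_0\},\qquad \theta\le t_j^*:=1-\delta g_j\quad\text{for all }j.\tag{10}$$
In particular, $\theta\le1/6$. Choose a positive integer $q$ such that every $qp_j$ is an integer, and put $n=q(L-1)m/\theta$.

The destinations are one *hub* $o_j$ for each level $j$, and one copy $V_{jj'}$ of $V$ for each unordered pair of levels. There are at most $L+2L(L-1)m$ of them. This is at most $n$, since $q\ge L$ and $\theta\le1/6$. We identify them with distinct locations in an arbitrary way.

Level $j$ consists of two kinds of nodes.

- There are $(1-\theta)p_jn$ *anchors*. An anchor travels to $o_j$ at nominal rate $R_0$.
- For each $j'\ne j$ and $F\in\mathcal F$, there are $qp_j$ *probes of type $(j,j',F)$*. Such a probe has six routes. Its nominal rates are $t_j^*-\theta$ to its own hub $o_j$, $\theta$ to each element of the copy of $F$ in $V_{jj'}$, and $R_0-t_j^*-3\theta>0$ to the other hub $o_{j'}$.

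All other nominal rates are zero. Level $j$ has $p_jn$ nodes and every row sums to $R_0$. So the instance is homogeneous, has the required profile, and has $n=O(m)$ nodes.

**The Yes Case.** Suppose a coloring with colors $+$ and $-$ splits every set. In $V_{jj'}$, where $j<j'$, assign the $+$ elements to level $j$ and the $-$ elements to level $j'$.

Each anchor of level $j$ keeps rate $t_j^*$ to its hub. Each probe of level $j$ keeps rate $t_j^*-\theta$ to its own hub, and rate $\theta$ to one element of its set that is assigned to level $j$. All other routes are closed.

This policy has $T\le T_0$ and $e=n\delta$, so it is admissible by (5). It satisfies the three conditions of Theorem 3(b). Hence $C(T)=C_{\rm u}/H$.

**Proof of Proposition 2.** Choose a two-level profile with $g_1,g_2$ so close to one that the contrast is at most $K$ and $\delta g_j<1$. Then choose $\theta$ to satisfy (10). If every set can be split, then $C^*=C_{\rm u}/H$ by the Yes case and Theorem 3.

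Conversely, suppose that $T\in\Omega(b)$ attains $C_{\rm u}/H$. By Theorem 3(b), we have $T\le T_0$, the rows of level $j$ sum to $t_j^*$, and the two levels share no location. Anchors must visit their hubs, so no probe visits the other hub. A probe's own hub carries at most $t_j^*-\theta$, so every probe visits an element of its set.

Color an element $+$ if level 1 visits it, and $-$ otherwise. This coloring splits every set. Deciding whether $C^*=C_{\rm u}/H$ is therefore NP-hard. ∎

**The No Case.** We now prove Theorem 4. Choose $\theta\le\xi/8$ satisfying the first condition in (10). With $p=\min_jp_j$, set
$$c_0=\frac{\theta^3p}{160L},\qquad 0<\delta\le\frac{\theta c_0^2}{2},\qquad\zeta=\frac{\theta\delta}{2}.\tag{11}$$
Since $g_j\le1/p$, we have $\delta g_j\le\theta/2$. So the second condition in (10) also holds.

Suppose that every coloring leaves at least $m/10$ sets unsplit. Let $T\in\Omega((1+\zeta)b)$. We may assume $R(T)<1$. From (5) and $b<2n$,
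$$0<e\le e+2\sum_i\pi_i\le(1+\theta)n\delta\le2n\delta.\tag{12}$$

*Step 1: Almost every node stays close to its nominal routes.* Since $0\preceq I-B\preceq I$,
$$\sum_i(1-t_i)^2=\mathbf 1^{\top}(I-B)^2\mathbf 1\le e.$$
Call node $i$ *good* if $|1-t_i|\le\theta/8$ and $\pi_i\le\theta/8$. By (12), the number of nodes that are not good is at most
$$\frac{128n\delta}{\theta^2}+\frac{8n\delta}{\theta}\le\frac{136n\delta}{\theta^2}\le\frac{\theta pn}{20L}.\tag{13}$$
The last inequality says that $\delta\le c_0/17$, which follows from (11).

For a good node $i$ and any set $S$ of locations,
$$\sum_{l\in S}\tau_{il}\ \ge\ t_i-\pi_i-\sum_{l\notin S}\tau^0_{il}\ \ge\ 1-\frac\theta4-\sum_{l\notin S}\tau^0_{il}.$$
This has three consequences.

- A good anchor travels to its hub at rate at least $1-\theta/4$.
- A good probe of level $j$ travels to its own hub at rate at least
$$1-\theta/4-(R_0-t_j^*+\theta)\ge2-R_0-2\theta\ge\theta.$$
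- The other five routes of a good probe carry at least $1-\theta/4-(t_j^*-\theta)\ge3\theta/4$ in total. So one of them has rate at least $\theta/8$.

In particular, every hub is visited.

*Step 2: Every two hubs remain in contact.* Fix $j\ne j'$, and write $o=o_j$ and $o'=o_{j'}$. Define
$$\mu_1=W_{oo'},\qquad\mu_2=\sum_{l\in V_{jj'}}\min\{W_{ol},W_{o'l}\},$$
where $W_{ol}=\sum_i\tau_{io}\tau_{il}$ is zero for unvisited $l$. Color $l\in V_{jj'}$ with $+$ if $W_{ol}\ge W_{o'l}$, and with $-$ otherwise.

For each set $F$ colored entirely $-$, select the probes of type $(j,j',F)$. For each set colored entirely $+$, select those of type $(j',j,F)$. At least $qpm/10\ge\theta pn/(10L)$ probes are selected. By (13), at least $\theta pn/(20L)$ of them are good.

A good selected probe has rate at least $\theta$ to its own hub and rate at least $\theta/8$ on one of its other five routes. If that route leads to the other hub, the probe contributes at least $\theta^2/8$ to $\mu_1$. If it leads to an element $l\in F$, then by the selection rule the probe's own hub attains the minimum at $l$. The probe then contributes at least $\theta^2/8$ to $\mu_2$. Distinct probes contribute distinct terms, so
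$$\mu_1+\mu_2\ge\frac{\theta^2}{8}\cdot\frac{\theta pn}{20L}=c_0n.$$

We have $\sum_ld_l=n-e<n$. By Cauchy–Schwarz, the right side of (9) is therefore at least $\mu_1+\mu_2^2/n$. One of $\mu_1,\mu_2$ is at least $c_0n/2$, so (9) holds with $c=c_0^2n/4$.

By (11) and (12), $e/(4c)\le2\delta/c_0^2\le\theta$. Lemma 3 and (12) now give
$$(\Lambda^{-1})_{o_jo_{j'}}\ge\frac1{(1+\theta)^2n\delta}\tag{14}$$
for all $j$ and $j'$, including $j=j'$.

*Step 3: Counting the cases.* By (13), level $j$ has at least $(1-2\theta)p_jn$ good anchors. Hence
$$(T^{\top}\mathbf 1)_{o_j}\ge(1-3\theta)p_jn,\qquad(T^{\top}x)_{o_j}\ge(1-3\theta)p_jn\,\eta g_j^2.$$
All terms in (8) are nonnegative. Keeping only pairs of hubs and using (14), we obtain
$$
\begin{aligned}
C(T)&\ge\sum_{j,j'}(T^{\top}\mathbf 1)_{o_j}\,(\Lambda^{-1})_{o_jo_{j'}}\,(T^{\top}x)_{o_{j'}}\\
&\ge\frac{(1-3\theta)^2}{(1+\theta)^2}\cdot\frac{\sum_ix_i}{\delta}\ \ge\ (1-8\theta)C_{\rm u}\ \ge\ (1-\xi)C_{\rm u}.
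\end{aligned}
$$
Together with the Yes case and Theorem 1, this proves Theorem 4. ∎

## Appendix D: Proof of Theorem 5

We use the instances of Appendix C. The Yes case follows from $C^{\rm ex}\le C$. For the No case, set
$$\omega=\frac{\zeta(R_0-1)}{6R_0},\qquad\eta_0=\min\Big\{\frac{\delta\omega^2\bar s}{H},\ \frac{1-\bar s}{\max_jg_j^2}\Big\}.$$
The second term ensures that the initial state is valid.

Let $T\in\Omega((1+\zeta/2)b)$. We may assume $C^{\rm ex}(T)\le C_{\rm u}=\eta Hn/\delta$. Then the set $Q=\{i:z_i>\omega\bar s\}$ has at most $\omega n$ elements. We construct a nearby policy whose low-prevalence count is at most $C^{\rm ex}(T)$.

Let $T'$ be $T$ with the rows in $Q$ set to zero, and let $d'_l$ be its column sums. Let $T''$ be obtained from $T'$ by multiplying each column $l$ by $d'_l/d_l$, leaving zero columns unchanged. Put $\tilde T=(1-\omega)T''$. Column $l$ of $T''$ sums to $d_l'^2/d_l$, so
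$$B(\tilde T)_{ij}=\begin{cases}(1-\omega)B(T)_{ij},&i,j\notin Q,\\0,&\text{otherwise.}\end{cases}$$
For $i\notin Q$, inequality (2) gives $z_i\ge(1-\omega)(B(T)w)_i$. Hence $w\ge x+B(\tilde T)w$. Since $x>0$, this implies $R(\tilde T)<1$ and
$$C(\tilde T)\le\mathbf 1^{\top}w=C^{\rm ex}(T).$$

It remains to bound the cost of $\tilde T$. Let $b_i=\sum_l|\tau_{il}-\tau_{il}^0|$. Then
$$\|T'-T_0\|_1=\sum_{i\notin Q}b_i+R_0|Q|,$$
and
$$\|T''-T'\|_1\le\sum_l(d_l-d'_l)=\sum_{i\in Q}t_i\le\sum_{i\in Q}b_i+R_0|Q|.$$
Also $\|\tilde T-T_0\|_1\le\|T''-T_0\|_1+\omega R_0n$. Adding these bounds gives
$$\|\tilde T-T_0\|_1\le\|T-T_0\|_1+3\omega R_0n\le(1+\zeta)b,$$
because $3\omega R_0n=\zeta n(R_0-1)/2\le\zeta b/2$. The No case of Theorem 4 applies to $\tilde T$, and so $C^{\rm ex}(T)\ge(1-\xi)C_{\rm u}$. ∎
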